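# Covering Numbers of the Gaussian Kernel and the Shape of the Input Space

Claude

*Autonomous unpublished manuscript*

Among compact sets $X\subset\mathbb R^n$ of given volume, which one gives the unit ball of the Gaussian reproducing kernel Hilbert space the smallest covering number in $C(X)$? We prove a three-term expansion of the logarithm of this number for small radii, with no regularity assumption on $X$. The first term does not depend on $X$, the second is least for ellipsoids, and the third separates the Euclidean ball from the other ellipsoids. Thus the ball is asymptotically the unique minimizer, up to null sets. The same is true of the discrete covering numbers.

## 1. INTRODUCTION

Let $X\subset\mathbb R^n$ be a compact set of Lebesgue measure $|X|>0$, and write $\|f\|_X=\max_X|f|$. Let $B_R$ be the ball of radius $R$ in the reproducing kernel Hilbert space $\mathcal H_K$ of $K(x,t)=e^{-\beta|x-t|^2}$. We write $\mathcal N_X(\eta)$ for the least number of closed balls of radius $\eta$ in $C(X)$, centered in $B_R$, which cover $B_R$. Using the maximum over a finite set $\mathbf x\subset X$ instead, we obtain $\mathcal N_{\mathbf x}(\eta)$, and we set $\mathcal N^{(m)}_X(\eta)=\sup_{|\mathbf x|\le m}\mathcal N_{\mathbf x}(\eta)$. After rescaling $\eta$ and $X$ we may assume that $R=1$ and $\beta=1/2$.

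These numbers govern sample complexity bounds in learning theory [7]. Pontil [14] examined how they vary with $X$ by comparing $X$ with its finite subsets. Here we compare different sets of the same volume, and ask which has the smallest covering number.

The known estimates are too coarse for this. Improving on Zhou [21], Kühn [10] showed that for a cube $\ln\mathcal N_X(\eta)$ has the order $\ln^{n+1}(1/\eta)/(\ln\ln(1/\eta))^n$. Steinwart and Fischer [18] bounded the asymptotic constant for a ball by $2^n/n!$, and treated other sets by covering them with balls. We shall need the exact leading term and two further ones.

Let $k=k(\eta)$ be the largest integer with $k!\le\eta^{-2}$, so that $k\sim2\ln(1/\eta)/\ln\ln(1/\eta)$. Let $\mathcal P_j$ be the space of real polynomials of degree at most $j$, and let $m_j$ be its dimension. Put
$$V_j(X)=\max_{x_1,\dots,x_{m_j}\in X}\big|\det(x_i^\alpha)_{i\le m_j,\,|\alpha|\le j}\big|,\qquad l_j=\sum_{|\alpha|\le j}|\alpha|\sim\frac{n\,j^{n+1}}{(n+1)!}.$$
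The limit $\delta(X)=\lim V_j(X)^{1/l_j}$ exists [20] and is called the transfinite diameter of $X$.

**Theorem 1** *There is a number $Q(X)\ge0$, defined in Section 2.1, such that, as $\eta\to0$,*
$$\ln\mathcal N_X(\eta)=\sum_{|\alpha|\le k}\ln\frac1{\eta\sqrt{\alpha!}}+\ln V_k(X)+\frac{Q(X)+o(1)}{(n-1)!}\,\frac{k^{n+1}}{\ln k}.$$

The first sum is $k^{n+1}\ln k/(2(n+1)!)+O(k^{n+1})$, and the second term is $l_k(\ln\delta(X)+o(1))$. In particular, for every $X$,
$$\ln\mathcal N_X(\eta)\sim\frac{2^n}{(n+1)!}\,\frac{\ln^{n+1}(1/\eta)}{(\ln\ln(1/\eta))^n}.\tag{1}$$
The next theorem answers our question.

**Theorem 2** *Let $D$ be a closed Euclidean ball with $|D|=|X|$, and let $r$ be its radius.*

*(a) If $X$ is not an ellipsoid up to a null set, then*
$$\lim_{\eta\to0}\frac1{k^{n+1}}\ln\frac{\mathcal N_X(\eta)}{\mathcal N_D(\eta)}=\frac n{(n+1)!}\ln\frac{\delta(X)}{\delta(D)}>0.$$

*(b) If $X$ is an ellipsoid with semi-axes $re^{\lambda_1},\dots,re^{\lambda_n}$, then*
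$$\lim_{\eta\to0}\frac{\ln k}{k^{n+1}}\ln\frac{\mathcal N_X(\eta)}{\mathcal N_D(\eta)}=\frac{Q(X)-Q(D)}{(n-1)!}\ge\frac{\lambda_1^2+\dots+\lambda_n^2}{(n+1)!}.$$

*Consequently $\mathcal N_X(\eta)\ge\mathcal N_D(\eta)$ for all $\eta<\eta_0(X)$, and the ratio tends to infinity unless $X$ is a ball up to a null set.*

Capacities are known to determine the leading term in the entropy of bounded holomorphic functions (see [13] and its references), and Vandermonde determinants describe kernel matrices of fixed size in the flat limit [1]. In our problem the transfinite diameter enters only at the second order, and it cannot distinguish ellipsoids of equal volume.

Theorem 1 is proved in Section 2 and Theorem 2 in Section 3. In Section 4 we express $\mathcal N_X^{(m)}$ through $\mathcal N_X$ and deduce that the ball is also optimal in the discrete case.

## 2. EXPANSION OF THE COVERING NUMBER

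The idea is to write $\ln\mathcal N_X(\eta)$ as a sum over monomials. Degrees well below $k$ produce the first two terms, and degrees well above $k$ contribute nothing. The third term comes from a window of about $k/\ln k$ degrees around $k$.

Constants $C$ may depend on $X$ and $n$, but not on $\eta$ or on degrees. For $f=\sum c_\alpha x^\alpha$ put $\|f\|_F^2=\sum\alpha!\,c_\alpha^2$. Since $K(x,t)=e^{-|x|^2/2}e^{-|t|^2/2}\sum x^\alpha t^\alpha/\alpha!$, the ball $B_1$ consists of the restrictions to $X$ of the functions $e^{-|x|^2/2}f$ with $\|f\|_F\le1$. Volumes of sets of polynomials are computed in the coordinates $c_\alpha$.

If $Y$ is a compact subset of positive measure of a convex body $Z$, then $\|p\|_Z\le(4n|Z|/|Y|)^j\|p\|_Y$ for $p\in\mathcal P_j$ [5]. Taking for $Z$ a cube centered at the origin gives
$$\sum|c_\alpha|\le(C/|Y|)^j\,\|p\|_Y,\qquad p=\sum c_\alpha x^\alpha\in\mathcal P_j,\tag{2}$$
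where $C$ depends only on $Z$.

Let $U_j=\{p\in\mathcal P_j:\|p\|_X\le1\}$. Evaluation at points realizing $V_j(X)$ has determinant $\pm V_j(X)$, and the Lagrange polynomials of these points belong to $U_j$. Hence
$$(2/m_j)^{m_j}\le V_j(X)\operatorname{vol}U_j\le2^{m_j}.\tag{3}$$
Together with (2) and a trivial upper bound, this gives, for $Y\subset Z$ as above,
$$|\ln V_j(Y)|\le Cj^{n+1}\big(1+\big|\ln|Y|\big|\big).\tag{4}$$
In particular $\delta(X)>0$.

Order the monomials by degree and, within a degree, lexicographically. Let $\mathcal M_\alpha$ be the set of polynomials of the form $x^\alpha$ plus earlier terms. Note that $\mathcal M_\alpha\mathcal M_\gamma\subset\mathcal M_{\alpha+\gamma}$. The following fact is standard (compare [19]).

**Lemma 1** *Consider a norm on the span of $m$ monomials. For each of these monomials $x^\alpha$, let $t_\alpha$ be the least norm of an element of $\mathcal M_\alpha$ in the span. Then the unit ball $W$ satisfies $2^m/m!\le\operatorname{vol}W\prod t_\alpha\le2^m$.*

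**Proof:** If $p_\alpha$ are minimizers, $W$ contains the convex hull of the points $\pm p_\alpha/t_\alpha$. This gives the lower bound. If $x^\alpha$ is the last monomial, then $|c_\alpha|\le1/t_\alpha$ on $W$. By Brunn's theorem, the section $c_\alpha=0$ is the largest among those parallel to it. The upper bound follows by induction. QED.

### 2.1. The third coefficient

For $j\ge1$ let $\mathrm{Hom}_j$ be the space of homogeneous polynomials of degree $j$. Its dimension is $h_j\sim j^{n-1}/(n-1)!$. It carries the two norms
$$|q|_j=\|q\|_F/\sqrt{j!},\qquad\|q\|_*=\min_{p\in\mathcal P_{j-1}}\|q+p\|_X.$$
Let $\mathcal E_j$ be the ellipsoid of largest volume in $\{\|q\|_*\le1\}$. By John's theorem, $\sqrt{h_j}\,\mathcal E_j$ contains this ball. Write the semi-axes of $\mathcal E_j$, measured in $|\cdot|_j$, as $e^{-jv_{j,i}}$, $i=1,\dots,h_j$. Let $\mu_j$ be the probability measure which gives mass $1/h_j$ to each $v_{j,i}$.

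By (2) and the Cauchy–Schwarz inequality there is an $L$ such that
$$\|p\|_F/\sqrt{j!}\le e^{Lj}\|p\|_X\quad(p\in\mathcal P_j),\qquad\|q\|_X\le e^{Lj}|q|_j\quad(q\in\mathrm{Hom}_j).\tag{5}$$
After enlarging $L$, all the $\mu_j$ are supported in $[-L,L]$. For $|\alpha|=j$ and $u\in\mathbb R$ define
$$T_\alpha(u)=\min_{p\in\mathcal M_\alpha}\max\Big\{\frac{\|p\|_F}{\sqrt{j!}},\,e^{-ju}\|p\|_X\Big\},\qquad\psi_j(u)=\frac1{jh_j}\sum_{|\alpha|=j}\ln\Big(T_\alpha(u)\sqrt{j!/\alpha!}\Big).$$

**Lemma 2** *The measures $\mu_j$ converge weakly to a probability measure $\mu_X$, and $\psi_j(u)\to\int(v-u)_+\,d\mu_X(v)$ uniformly for bounded $u$.*

The coefficient in Theorem 1 is
$$Q(X)=\int v^2\,d\mu_X(v).$$
The proof of Lemma 2 uses Zakharyuta's submultiplicativity argument [20], together with the device of Chen and Maclean [6] of recovering a relative spectrum from the maximum of two norms. The additional point is that $\|p\|_F$ involves the lower degree terms of $p$, and we must show that these are harmless.

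**Proof of Lemma 2:** Fix $u$. Let $\hat p$ be the top homogeneous part of $p$, and let $\|\cdot\|_{\mathbb C}$ be the maximum modulus on the unit ball of $\mathbb C^n$. For $q\in\mathrm{Hom}_j$, the mean of $|q|^2$ on the complex unit sphere is $|q|_j^2/h_j$. This and the Cauchy–Schwarz inequality give
$$\|q\|_{\mathbb C}\le|q|_j\le\sqrt{h_j}\,\|q\|_{\mathbb C}.$$
Define $T'_\alpha$ and $T''_\alpha$ like $T_\alpha$, with $\|p\|_F/\sqrt{j!}$ replaced by $|\hat p|_j$ and by $\|\hat p\|_{\mathbb C}$ respectively. Then, with $C\ge1$ depending also on $u$,
$$C^{-j}\le T''_\alpha\le T'_\alpha\le T_\alpha\le C^j.$$
Let $\theta$ have positive coordinates with sum 1. We claim that, as $j=|\alpha|\to\infty$ and $\alpha/j\to\theta$,
$$\limsup T_\alpha^{1/j}\le\liminf(T''_\alpha)^{1/j}.\tag{6}$$

Fix a multi-index $\gamma$ with positive entries, put $g=|\gamma|$, and let $p\in\mathcal M_\gamma$ realize $T''_\gamma$. Given $\epsilon>0$, choose $\rho$ so large that $|p(z)|\le(1+\epsilon)\rho^g\,T''_\gamma$ for all $z\in\mathbb C^n$ with $|z|\le\rho$. Write $\alpha=N\gamma+\kappa$, where $N$ is the largest integer for which $\kappa\ge0$. Then $Ng/j\to s=\min_i\theta_ig/\gamma_i$.

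The polynomial $P=p^Nx^\kappa$ lies in $\mathcal M_\alpha$. By Cauchy's estimate, its homogeneous parts satisfy $\|P_i\|_{\mathbb C}\le\rho^{j-i}((1+\epsilon)T''_\gamma)^N$. Since $i!/j!\le1/(j-i)!$, we get
$$\frac{\|P\|_F^2}{j!}\le h_j\sum_{i\le j}\frac{i!}{j!}\|P_i\|_{\mathbb C}^2\le h_j\,e^{\rho^2}\big((1+\epsilon)T''_\gamma\big)^{2N}.$$
Moreover $e^{-ju}\|P\|_X\le(T''_\gamma)^NC^{|\kappa|}$. Letting $j\to\infty$ and then $\epsilon\to0$, we obtain
$$\limsup T_\alpha^{1/j}\le(T''_\gamma)^{s/g}C^{1-s}.$$
Now let $\gamma$ run through a sequence realizing the lower limit in (6). Then $s\to1$, and (6) follows.

Thus $j^{-1}\ln T_\alpha$ and $j^{-1}\ln T'_\alpha$ are bounded and have a common limit in each direction $\theta$ of the open simplex. By Stirling's formula, $j^{-1}\ln(j!/\alpha!)$ is also bounded and has directional limits. Up to $O(1/j)$, an average over $|\alpha|=j$ is the integral of a step function on the simplex. By dominated convergence, $\psi_j(u)$ and the analogous average $\psi'_j(u)$, formed with $T'_\alpha$, have a common limit.

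Apply Lemma 1 on $\mathrm{Hom}_j$ to the norms $|q|_j$ and $\max\{|q|_j,e^{-ju}\|q\|_*\}$. Up to a dilation factor $C\sqrt{h_j}$, the unit ball of the second norm is an ellipsoid with semi-axes $\min\{1,e^{j(u-v_{j,i})}\}$. Therefore
$$\psi'_j(u)=\int(v-u)_+\,d\mu_j(v)+O(j^{-1}\ln(j+1)).$$
So these integrals converge for every $u$. As they determine a measure, and the $\mu_j$ are supported in $[-L,L]$, the $\mu_j$ converge weakly. The convergence of $\psi_j$ is locally uniform because each $\psi_j$ is 1-Lipschitz. QED.

Put $b_\alpha=\min_{p\in\mathcal M_\alpha}\|p\|_X$. Applying Lemma 1 in the same way to $\|\cdot\|_*$ gives
$$\frac1{jh_j}\sum_{|\alpha|=j}\ln\Big(b_\alpha\sqrt{j!/\alpha!}\Big)\to\int v\,d\mu_X(v).\tag{7}$$

### 2.2. Summation over the degrees

**Proof of Theorem 1:** Let $A=\{p\in\mathcal P_{2k}:\|p\|_F\le1\}$ and $W=A\cap\eta U_{2k}$. We first show that
$$\ln\mathcal N_X(\eta)=\ln(\operatorname{vol}A/\operatorname{vol}W)+O(k^n).\tag{8}$$
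The weight $e^{-|x|^2/2}$ lies between $1/C$ and 1 on $X$. Hence an $\eta$-covering of $B_1$ divides $A$ into parts, each contained in a translate of $2CW$. This gives the lower bound.

For the upper bound, choose a maximal subset of $A$ whose nonzero differences lie outside $W/2$. The translates of $W/4$ by its points are disjoint and lie in $5A/4$, so it has at most $5^{m_{2k}}\operatorname{vol}A/\operatorname{vol}W$ points. It approximates $A$ within $\eta/2$ on $X$. If $\|f\|_F\le1$, the terms of $f$ of degree above $2k$ have sum at most $(\sum_{j>2k}|x|^{2j}/j!)^{1/2}$ in absolute value. For large $k$ this is below $\eta/2$ on $X$, because $\eta^2>1/(k+1)!$. This proves (8).

For $j\ge1$ put $u_j=j^{-1}\ln(\eta\sqrt{j!})$, so that $u_j\le0$ exactly when $j\le k$. The numbers $t_\alpha$ of Lemma 1 are $\sqrt{\alpha!}$ for $A$. For $W$ they are $\sqrt{j!}\,T_\alpha(u_j)$ when $|\alpha|=j\ge1$, and $1/\eta$ when $\alpha=0$. Also, by (3) and Lemma 1, $\ln V_k(X)=\sum_{|\alpha|\le k}\ln b_\alpha+O(k^n\ln k)$. Substituting in (8), we find
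$$\ln\mathcal N_X(\eta)-\sum_{|\alpha|\le k}\ln\frac1{\eta\sqrt{\alpha!}}-\ln V_k(X)=\sum_{j=1}^{2k}R_j+O(k^n\ln k),\tag{9}$$
where
$$R_j=\sum_{|\alpha|=j}\ln\frac{e^{ju_j}T_\alpha(u_j)}{b_\alpha}\quad(j\le k),\qquad R_j=jh_j\,\psi_j(u_j)\quad(j>k).$$

By (5), $T_\alpha(u)=e^{-ju}b_\alpha$ for $u\le-L$, and $T_\alpha(u)=\sqrt{\alpha!/j!}$ for $u\ge L$. Thus $R_j=0$ whenever $|u_j|\ge L$. We have $k!/j!\ge(k/e)^{k-j}$ for $j\le k$, and $j!/(k+1)!\ge k^{j-k-1}$ for $j>k$. It follows that $R_j=0$ outside a window $|j-k|\le C_1k/\ln k$, where we may take $C_1>2L$.

Uniformly in this window,
$$u_j=\frac{(j-k)\ln k}{2k}+o(1),\qquad jh_j\sim\frac{k^n}{(n-1)!}.$$
By Lemma 2 and (7), $R_j=jh_j(\Theta(u_j)+o(1))$ there, where
$$\Theta(u)=\int(u-v)_+\,d\mu_X(v)\quad(u\le0),\qquad\Theta(u)=\int(v-u)_+\,d\mu_X(v)\quad(u>0).$$
The function $\Theta$ is Lipschitz on each half-line, vanishes outside $[-L,L]$, and has integral $Q(X)/2$. Hence the sum in (9) is a Riemann sum with step $\ln k/(2k)$, and it equals
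$$\frac{k^n}{(n-1)!}\cdot\frac{2k}{\ln k}\Big(\frac{Q(X)}2+o(1)\Big).\qquad\text{QED.}$$

**Remark 1:** Positive measure was used only to bound the coefficients of $p\in\mathcal P_j$ by $C^j\|p\|_X$. This bound holds whenever $X$ is not pluripolar in $\mathbb C^n$, by the Bernstein–Walsh inequality, and that condition is equivalent to $\delta(X)>0$ (see [3]). So Theorem 1 holds for every compact $X\subset\mathbb R^n$ with $\delta(X)>0$.

## 3. INPUT SPACES OF GIVEN VOLUME

We minimize the second term of the expansion, and then the third among the minimizers of the second. An affine substitution acts block triangularly on $\mathcal P_j$, which gives
$$V_j(AX+b)=|\det A|^{l_j/n}\,V_j(X).\tag{10}$$

### 3.1. Reduction to ellipsoids

Let $\mathbb B^n$ be the closed unit ball of $\mathbb R^n$.

**Lemma 3** *If $|X|=|\mathbb B^n|$, then $\delta(X)\ge\delta(\mathbb B^n)$, with equality only if $X$ is an ellipsoid up to a null set.*

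For $n=1$ this is Pólya's classical inequality $\delta(X)\ge|X|/4$ (see [16]). We know of no published proof for $n\ge2$, so we include one. It combines Radon's interpolation nodes on hyperplanes [15] with monotone transport in the manner of Knothe [9]. Gram determinants were used to evaluate $\delta(\mathbb B^n)$ in [4], but we do not need the value.

We use a family of weighted equilibrium measures (compare [17]). For $0\le s<1$ let $\nu_s$ be the measure on $(-1,1)$ with density
$$\nu_s(t)=\frac{\sqrt{(1-s^2-t^2)_+}}{\pi(1-t^2)}.$$
The densities decrease in $s$, and $\nu_0$ is the arcsine law. For $s>0$, Stieltjes inversion gives
$$\int\frac{d\nu_s(y)}{z-y}=\frac{\sqrt{z^2-1+s^2}-sz}{z^2-1}.$$
Thus $\nu_s$ has mass $1-s$, and the principal value of this integral at a point $t$ of the support is $st/(1-t^2)$. The formula also shows that $\int\ln|t-y|\,d\nu_s(y)+\frac s2\ln(1-t^2)$ is constant on the support and smaller on the rest of $(-1,1)$. The kernel $\ln|x-y|$ is negative definite on signed measures of mass zero [17]. Hence, among positive measures of mass $1-s$ on $[-1,1]$, the measure $\nu_s$ maximizes
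$$J_s(\nu)=\frac12\iint\ln|x-y|\,d\nu\,d\nu+\frac s2\int\ln(1-t^2)\,d\nu.$$

Next, for $s>0$,
$$w_s(t):=\iint_{x<t<y}\frac{d\nu_s(x)\,d\nu_s(y)}{y-x}=\int_t^1\frac{sy}{1-y^2}\,d\nu_s(y)\le\frac1\pi.$$
For the equality, integrate the principal value over $y>t$. The pairs with $x,y>t$ cancel, and the passage to the limit is justified because the density is Hölder continuous. The bound follows from $\nu_s\le\nu_0$ on the support $|y|\le\sqrt{1-s^2}$. By monotone convergence, also $w_0\le1/\pi$.

For $n\ge2$, the substitution $s=s'\sqrt{1-t^2}$ shows that $\int_0^1s^{n-1}\nu_s(t)\,ds$ is a constant multiple of $(1-t^2)^{(n-1)/2}$. Inserting this in the formula for $w_s$ gives
$$\int_0^1s^{n-2}w_s(t)\,ds=\frac1{n-1}\int_0^1s^{n-1}\nu_s(t)\,ds.\tag{11}$$

**Proof of Lemma 3:** For $n=1$, let $\varphi$ be the increasing map which carries Lebesgue measure on $(-1,1)$ to Lebesgue measure on $X$. It does not decrease distances. Averaging over the images of independent points with law $\nu_0$ gives
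$$\ln\delta(X)\ge\iint\ln|\varphi(x)-\varphi(y)|\,d\nu_0\,d\nu_0\ge\iint\ln|x-y|\,d\nu_0\,d\nu_0=\ln\delta(\mathbb B^1).$$
Equality forces $\varphi$ to be a translation.

Now let $n\ge2$ and assume the lemma in dimension $n-1$. Write points as $(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put
$$\Gamma=\int_0^1s^{n-2}\big[J_s(\nu_s)+s(1-s)\ln\delta(\mathbb B^{n-1})\big]ds.$$
We show that $\ln\delta(\mathbb B^n)\le(n^2-1)\Gamma\le\ln\delta(X)$.

*Step 1: the ball.* Let $G_d(Y)$ be the Gram determinant in $L^2(Y)$ of the monomials of degree at most $d$. It is the integral of the squared Vandermonde determinant divided by $m_d!$, so $G_d(Y)\le|Y|^{m_d}V_d(Y)^2$. On $\mathbb B^n$, Markov's inequality gives $\|p\|_{\mathbb B^n}\le Cd^n\|p\|_{L^2}$ for $p\in\mathcal P_d$. Hadamard's inequality, applied to an orthonormal basis, then gives $V_d(\mathbb B^n)^2\le(Cd^n)^{2m_d}G_d(\mathbb B^n)$.

Let $q_\gamma$ be the monic orthogonal polynomials obtained from the ordered monomials $y^\gamma$ in $L^2(\mathbb B^{n-1})$. Each has the parity of $|\gamma|$. Hence the functions
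$$t^i(1-t^2)^{|\gamma|/2}\,q_\gamma\big(y/\sqrt{1-t^2}\big),\qquad i+|\gamma|\le d,$$
form a basis of $\mathcal P_d$, related to the monomials by a unitriangular matrix. Those with different $\gamma$ are orthogonal on $\mathbb B^n$. It follows that
$$G_d(\mathbb B^n)=\prod_{j=0}^dG_j(\mathbb B^{n-1})\prod_{|\gamma|\le d}Z_{d,|\gamma|},$$
where $Z_{d,j}$ is the Gram determinant of $1,t,\dots,t^{d-j}$ for the weight $(1-t^2)^{j+(n-1)/2}$. Its integral formula gives
$$Z_{d,j}\le2^{d+1}\max_{t_0,\dots,t_{d-j}\in[-1,1]}\ \prod_{a\ne b}|t_a-t_b|\prod_a(1-t_a^2)^j.$$

Let $j/d\to s\in(0,1)$, and give mass $1/d$ to each maximizing point. Passing to a weak limit, with the logarithms truncated from below, we obtain $\limsup d^{-2}\ln Z_{d,j}\le2J_s(\nu_s)$. Also $d^{-2}\ln Z_{d,j}\le C$ for all $j$, and the number of $\gamma$ of degree $j$ is asymptotic to $j^{n-2}/(n-2)!$. Fatou's lemma now gives
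$$\frac{n\ln\delta(\mathbb B^n)}{(n+1)!}\le\frac{(n-1)\ln\delta(\mathbb B^{n-1})}{(n+1)!}+\int_0^1\frac{s^{n-2}}{(n-2)!}J_s(\nu_s)\,ds,$$
which is $\ln\delta(\mathbb B^n)\le(n^2-1)\Gamma$.

*Step 2: transport.* Let $X_t=\{y:(t,y)\in X\}$, $a(t)=|X_t|$ and $a_0(t)=|\mathbb B^{n-1}|(1-t^2)^{(n-1)/2}$. Let $\varphi$ be the increasing map on $(-1,1)$ which carries $a_0\,dt$ to $a\,dt$. Put $\xi=\ln(a_0/(a\circ\varphi))$, which is finite almost everywhere. For $x<y$,
$$\int_x^ye^{\xi}\,dt\le\big|[\varphi(x),\varphi(y)]\cap\{a>0\}\big|\le\varphi(y)-\varphi(x).\tag{12}$$

The integral of $a_0$ over $\{a\circ\varphi\le\epsilon\}$ is at most $C\epsilon$. Splitting this set at $1-t^2=\epsilon^{2/(n+1)}$, we see that its $\nu_0$-measure is at most $C\epsilon^{1/(n+1)}$. Hence $\ln(a\circ\varphi)$ and $\xi$ are integrable for $\nu_0$, and so for $dt$. By (12) and Jensen's inequality,
$$\ln|\varphi(x)-\varphi(y)|=\ln|x-y|+\frac1{y-x}\int_x^y\xi\,dt+g(x,y),\qquad g\ge0.\tag{13}$$
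Since $w_0$ and $\varphi$ are bounded, every term here is integrable for $\nu_0\otimes\nu_0$.

If $g(x,y)=0$, then $\xi$ is constant almost everywhere on $[x,y]$ and (12) is an equality. As (12) also holds on subintervals, $\varphi$ is then affine on $[x,y]$.

*Step 3: nodes on hyperplanes.* Let $z_0,\dots,z_d$ be distinct numbers whose sections $X_{z_i}$ are nonempty, and put $m_i'=\binom{i+n-1}{n-1}$. The polynomials $y^\gamma\prod_{j>i}(t-z_j)$, with $|\gamma|\le i\le d$, form a basis of $\mathcal P_d$ which is again unitriangular. On the hyperplane $t=z_i$ choose $m_i'$ points realizing $V_i(X_{z_i})$. The evaluation matrix is block triangular, so
$$\ln V_d(X)\ge\sum_{i<j}m_i'\ln|z_i-z_j|+\sum_i\ln V_i(X_{z_i}).\tag{14}$$

Since $\nu_s$ decreases from a probability measure to zero, there is a random pair $(S,\tau)$ with $\operatorname{Prob}\{S>s,\ \tau\in I\}=\nu_s(I)$. The variable $S$ is uniform on $(0,1)$. Let $(S',\tau')$ be an independent copy, and put $\iota=\lfloor(d+1)S\rfloor$, $\iota'=\lfloor(d+1)S'\rfloor$.

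In (14) take $z_i=\varphi(\tau_i)$, where the $\tau_i$ are independent and $\tau_i$ has the law of $\tau$ given $\iota=i$. Taking expectations,
$$\ln V_d(X)\ge(d+1)^2\,\mathbb E\big[1_{\iota<\iota'}\,m'_\iota\ln|\varphi(\tau)-\varphi(\tau')|\big]+(d+1)\,\mathbb E\ln V_\iota(X_{\varphi(\tau)}).$$
Divide by $d^{n+1}$. Dominated convergence applies, by Step 2 and by (4) in dimension $n-1$. We get
$$\frac{n\ln\delta(X)}{(n+1)!}\ge\frac{\mathbb E\big[\min(S,S')^{n-1}\ln|\varphi(\tau)-\varphi(\tau')|\big]}{2(n-1)!}+\frac{n-1}{n!}\,\mathbb E\big[S^n\ln\delta(X_{\varphi(\tau)})\big].$$
In terms of the measures $\nu_s$ this reads
$$\frac{\ln\delta(X)}{n^2-1}\ge\int_0^1s^{n-2}\Big[\frac12\iint\ln|\varphi(x)-\varphi(y)|\,d\nu_s\,d\nu_s+s\int\ln\delta(X_{\varphi(t)})\,d\nu_s(t)\Big]ds.$$

*Step 4: conclusion.* By the induction hypothesis and (10),
$$\ln\delta(X_{\varphi(t)})\ge\ln\delta(\mathbb B^{n-1})+\frac12\ln(1-t^2)-\frac{\xi(t)}{n-1}.$$
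Insert this and (13) in the last inequality of Step 3. The terms containing $\xi$ add up to
$$\int_{-1}^1\xi(t)\int_0^1s^{n-2}\Big[w_s(t)-\frac{s\,\nu_s(t)}{n-1}\Big]ds\,dt,$$
which is zero by (11). Therefore
$$\frac{\ln\delta(X)}{n^2-1}\ge\Gamma+\frac12\int_0^1s^{n-2}\iint g\,d\nu_s\,d\nu_s\,ds\ge\Gamma.$$

Suppose that $\delta(X)=\delta(\mathbb B^n)$. Then $g=0$ almost everywhere, so $\varphi$ is affine. By (10), the same holds for every volume preserving affine image of $X$. Choose an image whose uniform distribution has mean zero and scalar covariance. Applying the conclusion to its rotations, we see that all its one-dimensional marginals agree with those of a single centered ball. By the Cramér–Wold theorem, it is that ball up to a null set. QED.

### 3.2. Comparison of ellipsoids

By (10), the first two terms in Theorem 1 are exactly the same for all ellipsoids of equal volume. To compare the third terms we use the exponential metric increasing property [2]: for positive definite matrices $M$ and $\Lambda$, in the Hilbert–Schmidt norm,
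$$\|\ln(\Lambda M\Lambda)\|_2\ge\|\ln M+2\ln\Lambda\|_2.\tag{15}$$
A related minimization of classical capacities over linear images of a symmetric set is carried out in [11].

**Lemma 4** *Let $D$ be a centered ball and $E=\operatorname{diag}(e^{\lambda_1},\dots,e^{\lambda_n})D$, where $\sum\lambda_i=0$. Then*
$$Q(E)\ge Q(D)+\frac{|\lambda|^2}{n(n+1)}.$$

**Proof:** In the orthonormal basis $\sqrt{j!/\alpha!}\,x^\alpha$ of $\mathrm{Hom}_j$, write the ellipsoid $\mathcal E_j$ associated with a set $Y$ as $\{c:c^{\mathsf T}M_j(Y)c\le1\}$. The eigenvalues of $M_j(Y)$ are $e^{2jv_{j,i}}$, so by Lemma 2,
$$Q(Y)=\lim_{j\to\infty}\frac{\|\ln M_j(Y)\|_2^2}{4j^2h_j}.$$
The ellipsoid of largest volume is unique, and therefore commutes with invertible linear maps. A change of variables thus gives $M_j(E)=\Lambda M_j(D)\Lambda$, where $\Lambda=\operatorname{diag}(e^{\alpha\cdot\lambda})_{|\alpha|=j}$.

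For the same reason $M_j(D)$ commutes with permutations of the variables. So $\sum_\alpha\alpha_i(\ln M_j(D))_{\alpha\alpha}$ does not depend on $i$, and $\operatorname{tr}(\ln M_j(D)\ln\Lambda)=0$. Now (15) yields
$$\|\ln M_j(E)\|_2^2\ge\|\ln M_j(D)\|_2^2+4\sum_{|\alpha|=j}(\alpha\cdot\lambda)^2.$$
After division by $4j^2h_j$, the last term tends to the mean of $(\theta\cdot\lambda)^2$ over the simplex. The mean of $\theta_i\theta_l$ is $2/(n(n+1))$ if $i=l$ and $1/(n(n+1))$ otherwise. As $\sum\lambda_i=0$, the limit is $|\lambda|^2/(n(n+1))$. QED.

**Proof of Theorem 2:** Covering numbers are invariant under rigid motions, and so is $Q$, by Theorem 1 and (10). Part (a) follows from Theorem 1, Lemma 3 and (10). Part (b) follows from Theorem 1, Lemma 4 and the equality $V_k(X)=V_k(D)$.

Finally, suppose $X$ differs from an ellipsoid $E$ by a null set. Then $X\supset E$, because $X$ is closed, and so $\mathcal N_X\ge\mathcal N_E$. Together with (a) and (b), this proves the last assertion. QED.

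## 4. THE DISCRETE COVERING NUMBERS

We select points by the greedy rule of [8]. Having chosen $x_1,\dots,x_{i-1}$, let $x_i\in X$ maximize the distance in $\mathcal H_K$ from $K(x,\cdot)$ to the span of the functions $K(x_l,\cdot)$, $l<i$. Call this distance $\sigma_i$, so that $1=\sigma_1\ge\sigma_2\ge\dots>0$. Put $\mathbf x_m=\{x_1,\dots,x_m\}$. Greedy distances are compared with entropy through volumes in [12], and we use the same idea.

**Theorem 3** *Let $\eta'=\max\{\eta,\sigma_m\}$ and $k'=k(\eta')$. As $\eta'\to0$, both $\ln\mathcal N_{\mathbf x_m}(\eta)$ and $\ln\mathcal N^{(m)}_X(\eta)$ are equal to*
$$\ln\mathcal N_X(\eta')+m\ln(\eta'/\eta)+O(k'^n\ln k').$$
*Moreover, the number $r(\eta)$ of indices with $\sigma_i\ge\eta$ is asymptotic to $k^n/n!$.*

**Proof:** Let $e_i$ be the orthonormal functions obtained from $K(x_i,\cdot)$ by the Gram–Schmidt process. The reproducing property gives $\|e_i\|_X=e_i(x_i)=\sigma_i$, and $e_i(x_l)=0$ for $l<i$. It also shows that every $f\in B_1$ is within $\sigma_{r+1}$, on $X$, of its projection onto the span of $e_1,\dots,e_r$.

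The values on $\mathbf x_r$ of the functions $\sum_{i\le r}c_ie_i$ with $|c_i|\le r^{-1/2}$ fill a set of volume $(2/\sqrt r)^r\prod_{i\le r}\sigma_i$. Hence, for all $r$ and $\eta$,
$$\ln\mathcal N_{\mathbf x_r}(\eta)\ge\sum_{i\le r}\ln(\sigma_i/\eta)-\frac r2\ln r.\tag{16}$$
Use this at radius $\eta^2$ with $r=\lfloor C_1k^n\rfloor$. If $C_1$ is large, the inequality $\sigma_r\ge\eta$ would contradict (1) for small $\eta$. Thus $r(\eta)=O(k^n)$.

Next take $r=r(\eta/4)$. For each $i\le r$, divide the range $[-1,1]$ of the coefficient $\langle f,e_i\rangle$ into $\lceil4r\sigma_i/\eta\rceil$ equal intervals. This divides $B_1$ into parts of diameter at most $\eta$ in $C(X)$. Together with (16), we obtain
$$\ln\mathcal N_X(\eta)=\Phi(\eta)+O(k^n\ln k),\qquad\Phi(\eta)=\sum_{\sigma_i\ge\eta}\ln(\sigma_i/\eta).\tag{17}$$
As a function of $\ln(1/\eta)$, $\Phi$ is convex with right derivative $r(\eta)$. So (1) and the monotone density theorem give $r(\eta)\sim k^n/n!$.

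If $\eta>\sigma_m$, then $m>r(\eta)$ and $\eta'=\eta$. The assertion follows from (16) with $r=r(\eta)$, from (17), and from $\mathcal N_X^{(m)}\le\mathcal N_X$.

If $\eta\le\sigma_m$, then $m\le r(\eta')=O(k'^n)$, and
$$\sum_{i\le m}\ln(\sigma_i/\eta)=\Phi(\eta')+m\ln(\eta'/\eta).$$
So (16) and (17) give the lower bound. For the upper bound, divide cubes of side $2\eta'$ in $\mathbb R^m$ into cubes of side at most $\eta$. For any compact set $Y$ this gives
$$\mathcal N^{(m)}_Y(\eta)\le\mathcal N_Y(\eta')\,(3\eta'/\eta)^m,\tag{18}$$
which we apply with $Y=X$. QED.

**Corollary 1** *Let $D$ be a ball with $|D|=|X|$. If $X$ is not a ball up to a null set, then $\mathcal N^{(m)}_X(\eta)/\mathcal N^{(m)}_D(\eta)\to\infty$ as $m\to\infty$ and $\eta\to0$, at any relative rate.*

**Proof:** Define $\eta'$ from the greedy points of $X$, and note that $\eta'\to0$. Bound $\mathcal N_D^{(m)}(\eta)$ by $\mathcal N_D(\eta)$ if $\eta>\sigma_m$, and by (18) otherwise. By Theorem 3, the logarithm of the ratio is at least
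$$\ln\mathcal N_X(\eta')-\ln\mathcal N_D(\eta')-O(k'^n\ln k').$$
By Theorem 2, this is eventually at least $c\,k'^{\,n+1}/\ln k'$ for some $c>0$. QED.

**Remark 2:** For the Gaussian kernel, the comparison in [14] uses a net of the order of $\eta^{-n}$ points. By Theorem 3, $(1+o(1))k^n/n!$ points already reproduce all three terms of Theorem 1. This is far fewer than the $\eta^{-2}$ or more samples required by the two sample complexity bounds compared in [14]. At a given radius, the covering numbers on which those bounds rest therefore have the same three-term expansion in every dimension.

**Remark 3:** The threshold $\eta_0$ in Theorem 2 depends on $X$. We have not proved that one threshold serves all sets of a given volume, nor that the ball is optimal for every $\eta$.
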